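\documentclass{article}
\usepackage[margin=0.85in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\gam}{\gamma_T^{\mathrm{cmp}}}
\newcommand{\Cv}{C_{\mathrm{var}}}

\title{Counting Coverage Failures to Bound the Regret of\\ LLM-Compiled Bayesian Optimisation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a large language model (LLM) writes the surrogate used in Bayesian optimisation (BO), the resulting belief can differ from the true posterior. Recently, Yu et al.\ bounded the expected regret of GP--UCB in terms of the average KL divergence $\bar\kappa_T$ between the two. Their proof passes through total variation, Pinsker's inequality, and two applications of Jensen's inequality. We give a self-contained proof that replaces this chain by one pointwise use of $\log u\le u-1$. A second-derivative estimate then recovers their exact constants under the same hypotheses. The simpler argument also proves more: the penalty $\sqrt{\bar\kappa_T}$ in the average regret can be replaced by $(1+\bar\kappa_T)/\log T$, so sublinear regret does not require miscalibration to vanish.
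\end{abstract}

\section{Introduction}

Bayesian optimisation (BO) chooses expensive evaluations of an unknown function with the help of a probabilistic model, usually a Gaussian process (GP). The upper confidence bound rule GP--UCB~\citep{srinivas2010} evaluates the point at which the model's confidence band is highest. Its Bayesian guarantee assumes that the model is correct, so that the band almost always covers the objective.

\citet{yu2026} study \emph{LLM-compiled BO}, in which an LLM builds the model from task context and may build it incorrectly. Their main theoretical guarantee (Theorem~5.2, stated rigorously as Theorem~A.7) quantifies the cost. If the regret per round is at most $\Delta_{\max}$, and the KL divergence between the true and compiled beliefs averages $\bar\kappa_T$ over $T$ rounds, then the usual bound on average regret grows by at most $\Delta_{\max}\sqrt{\bar\kappa_T/2}$. Their proof compares the two beliefs in total variation, separately for each round, context, and compiler output. It converts each distance to the square root of a divergence, and then moves the square root outside two averages.

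These intermediate quantities can be avoided. Miscalibration enters the analysis only through the \emph{number} of rounds in which the band fails. Each failure can be charged directly to a log-likelihood ratio, whose expectation is the KL divergence by definition. The charge is linear, so it can simply be summed.

This paper makes three contributions:
(1) We prove the theorem of \citet{yu2026}, with its exact constants and its extension to compact domains, without total variation and without quoting any information inequality or regret lemma.
(2) From the same inequality we obtain a penalty that vanishes whenever $\bar\kappa_T=o(\log T)$.
(3) We show by a two-point example that this logarithmic scale is correct for the standard confidence schedule.

\section{Related work}

The analysis of GP--UCB by optimism and information gain is due to \citet{srinivas2010}, and was extended to covariates by \citet{krause2011}. Splitting Bayesian regret into confidence widths and failure terms is standard~\citep{russo2014}. Like \citet{yu2026}, we use this classical argument for rounds in which the band holds, and we reproduce it in full. Other LLM-assisted methods have regret bounds under different models of LLM error~\citep{chen2026,giroux2026}. We know of no proof of the miscalibration theorem other than the original.

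Incorrect beliefs have also been studied for bandits. \citet{simchowitz2021} bound the sensitivity of Thompson sampling to its prior, and \citet{phan2019} show that a small constant inference error can give it linear regret. For Bernoulli bandits, \citet{huang2023} show that a Bayesian UCB rule tolerates non-vanishing error when two $\alpha$-divergences are bounded, whereas one is insufficient. Their negative result concerns frequentist regret under general approximate posteriors. In contrast, regret here is Bayesian and the confidence widths are controlled by the information gain of one GP.

Our change of measure is a classical device. It is the elementary direction of the variational formula of \citet{donsker1975}, also called the entropy inequality~\citep{kipnis1999}, applied to an indicator. The second-derivative estimate is the Bernoulli case of the lemma of \citet{hoeffding1963}, and combining the two is a known route to Pinsker's inequality~\citep{boucheron2013}. The closest general results are the Fano-type bounds on average probabilities of \citet{gerchinovitz2020}, proved by data processing and joint convexity; these already contain a logarithmic denominator. We claim no new information inequality. Our contribution is to apply the device directly to the coverage failures, which simplifies the regret proof and strengthens its conclusion.

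\section{Miscalibrated BO as a coverage problem}
\label{sec:setting}

We use the setting of \citet{yu2026}. The design space $\X$ is finite, except in Appendix~\ref{app:compact}. At round $t$ there is a random objective $F_t\in\mathbb R^{\X}$, a visible context $C_t$, and a compiled artefact $A_t$, all with values in standard Borel spaces. The compiler has no access to the objective beyond the context: $F_t\perp A_t\mid C_t$. Hence the \emph{true belief} $P_t:=\mathcal L(F_t\mid C_t)$ is also the law of $F_t$ given $(C_t,A_t)$. The artefact determines a \emph{compiled belief} $\Pi_t$, a GP with mean $\mu_t(x)$ and variance $v_t(x)$. Miscalibration is measured by
\[
\kappa_t:=\E\,\KL(P_t\,\|\,\Pi_t),\qquad
\bar\kappa_T:=\frac1T\sum_{t=1}^T\kappa_t .
\]

Given confidence parameters $\beta_t\ge0$, put $w_t(x):=\sqrt{\beta_tv_t(x)}$. GP--UCB selects a design $x_t$ that maximises $\mu_t+w_t$ up to an additive error $\xi_t\ge0$. Its regret is $r_t:=\max_xF_t(x)-F_t(x_t)$, and $R_T:=\sum_{t\le T}r_t$. Define the confidence band, its failure indicator, and the true failure rate by
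\[
\mathcal E_t:=\{f:\ |f(x)-\mu_t(x)|\le w_t(x)\text{ for all }x\in\X\},\qquad
b_t:=\mathbf 1\{F_t\notin\mathcal E_t\},\qquad
p:=\frac1T\sum_{t=1}^T\E b_t .
\]
The parameters are chosen so that $\Pi_t(\mathcal E_t^c)\le\delta_t$ with $\sum_{t\le T}\delta_t\le\delta$. Thus the compiled beliefs predict a failure rate of at most $\delta/T$. Since a failure costs at most $\Delta_{\max}$, the problem is to bound $p$.

\section{Charging failures to the likelihood ratio}
\label{sec:idea}

Let $L_t$ be the density $dP_t/d\Pi_t$ evaluated at the true objective $F_t$. Substituting $u=e^{b_t}/L_t$ into $\log u\le u-1$ gives
\begin{equation}
\label{eq:idea}
b_t\le\log L_t+\frac{e^{b_t}}{L_t}-1 .
\end{equation}
The term $\log L_t$ has expectation $\kappa_t$. Division by $L_t$ changes the true belief into the compiled one, so the next term has expectation at most $1+(e-1)\delta_t$. Therefore
\[
\E b_t\le\kappa_t+2\delta_t,\qquad\text{and so}\qquad p\le\bar\kappa_T+2\delta/T .
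\]
Since $p\le1$ and $\min\{1,\bar\kappa_T\}\le\sqrt{\bar\kappa_T}$, this already gives the miscalibration term in Theorem~5.2 of \citet{yu2026}. To obtain the exact constants, we use $\lambda b_t$ in place of $b_t$ in \eqref{eq:idea}, normalise $u$, and choose $\lambda>0$ at the end.

\section{Theory}

We first state the result at the level of orders, for a fixed $\delta\in(0,1)$ and $T\ge2$. Appendix~\ref{app:main} gives the rigorous version and the complete proof.

\begin{theorem}[Regret of miscalibrated GP--UCB]
\label{thm:informal}
Suppose that $r_t\le\Delta_{\max}$ and that the compiled beliefs are successive posteriors of one GP, with bounded prior and noise variances and information gain at most $\gam$. Then
\[
\frac{\E R_T}{T}\lesssim
\sqrt{\frac{\beta_T\gam}{T}}+\frac1T\sum_{t=1}^T\E\xi_t
+\Delta_{\max}\min\left\{\frac\delta T+\sqrt{\bar\kappa_T},\ \ \frac\delta T+\bar\kappa_T,\ \ \frac{\delta+\bar\kappa_T}{\log T}\right\}.
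\]
\end{theorem}

The first entry of the minimum is the theorem of \citet{yu2026}. The other two come from different values of $\lambda$. Table~\ref{tab:compare} compares the proofs. They share the classical treatment of covered rounds, and the saving lies in the treatment of miscalibration.

\begin{table}[ht]
\centering
\caption{Ingredients of the two proofs.}
\label{tab:compare}
\small
\begin{tabular}{lll}
\toprule
Task & \citet{yu2026} & This paper\\
\midrule
Regret in covered rounds & optimism and information gain & the same\\
From compiled to true belief & total variation, then Pinsker's inequality (quoted) & $\log u\le u-1$\\
Averaging over contexts and artefacts & Jensen's inequality & linearity\\
Averaging over rounds & Jensen's inequality & linearity\\
The constant $1/\sqrt2$ & contained in Pinsker's inequality & $y(1-y)\le1/4$\\
\bottomrule
\end{tabular}
\end{table}

The original bound tends to zero only when $\bar\kappa_T\to0$. By the third entry, if the exploration and acquisition terms vanish, then $\bar\kappa_T=o(\log T)$ suffices for $\E R_T=o(T)$. In particular, the unchanged algorithm tolerates any bounded level of miscalibration. The reason is that the compiled beliefs regard failures as very rare, so making them frequent costs a divergence of order $\log T$ per round. The next result, which is not needed for Theorem~\ref{thm:informal}, shows that this scale cannot be improved uniformly over instances. Appendix~\ref{app:sharp} gives the construction.

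\begin{theorem}[Sharpness of the logarithmic scale]
\label{thm:sharp}
Fix $\delta\in(0,1)$ and use the standard schedule $\beta_t=2\log(\pi^2t^2|\X|/(3\delta))$. For all sufficiently large $T$ and every $k\in[1,\log T]$, there is an instance satisfying the hypotheses of Theorem~\ref{thm:main} with $|\X|=2$, $\Delta_{\max}=2$, $\xi_t=0$, and $\gam=0$, for which
\[
\bar\kappa_T\le k\qquad\text{and}\qquad\frac{\E R_T}{T}\ge\frac{k}{3\log T}.
\]
\end{theorem}

\section{Conclusion}

The regret of LLM-compiled GP--UCB is bounded by a classical exploration term, the acquisition errors, and the cost of its coverage failures. One pointwise inequality charges those failures to the KL miscalibration. This recovers the theorem of \citet{yu2026} and shows that miscalibration need not vanish for regret to be sublinear.

Like the original result, ours assumes bounded instantaneous regret and applies between recompilations of the prior. It does not bound the miscalibration of any particular LLM. Finding verifiable conditions on a compiler that ensure $\bar\kappa_T=o(\log T)$ is a natural next question.

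\begin{thebibliography}{99}

\bibitem[Boucheron et~al.(2013)]{boucheron2013}
S.~Boucheron, G.~Lugosi, and P.~Massart.
\emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press, 2013.

\bibitem[Chen et~al.(2026)]{chen2026}
Z.~Chen, X.~Yuan, J.~Zhang, et~al.
LABO: LLM-accelerated Bayesian optimization through broad exploration and selective experimentation. arXiv:2605.22054, 2026.

\bibitem[Donsker and Varadhan(1975)]{donsker1975}
M.~D. Donsker and S.~R.~S. Varadhan.
Asymptotic evaluation of certain Markov process expectations for large time, I. \emph{Communications on Pure and Applied Mathematics}, 28(1):1--47, 1975.

\bibitem[Gerchinovitz et~al.(2020)]{gerchinovitz2020}
S.~Gerchinovitz, P.~M\'enard, and G.~Stoltz.
Fano's inequality for random variables. \emph{Statistical Science}, 35(2):178--201, 2020.

\bibitem[Giroux et~al.(2026)]{giroux2026}
J.-S. Giroux, R.~Guay Hottin, and M.~Bonizzato.
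HapBO: Harnessed $\alpha$-$\pi$ Bayesian optimization via expert natural language priors. arXiv:2611.25100, 2026.

\bibitem[Hoeffding(1963)]{hoeffding1963}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58(301):13--30, 1963.

\bibitem[Huang et~al.(2023)]{huang2023}
Z.~Huang, H.~Lam, A.~Meisami, and H.~Zhang.
Optimal regret is achievable with bounded approximate inference error: An enhanced Bayesian upper confidence bound framework. In \emph{NeurIPS}, 2023. arXiv:2201.12955.

\bibitem[Kipnis and Landim(1999)]{kipnis1999}
C.~Kipnis and C.~Landim.
\emph{Scaling Limits of Interacting Particle Systems}. Springer, 1999.

\bibitem[Krause and Ong(2011)]{krause2011}
A.~Krause and C.~S. Ong.
Contextual Gaussian process bandit optimization. In \emph{NeurIPS}, 2011.

\bibitem[Phan et~al.(2019)]{phan2019}
M.~Phan, Y.~Abbasi-Yadkori, and J.~Domke.
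Thompson sampling with approximate inference. arXiv:1908.04970, 2019.

\bibitem[Russo and Van~Roy(2014)]{russo2014}
D.~Russo and B.~Van~Roy.
Learning to optimize via posterior sampling. \emph{Mathematics of Operations Research}, 39(4):1221--1243, 2014.

\bibitem[Simchowitz et~al.(2021)]{simchowitz2021}
M.~Simchowitz, C.~Tosh, A.~Krishnamurthy, D.~Hsu, T.~Lykouris, M.~Dud\'ik, and R.~E. Schapire.
Bayesian decision-making under misspecified priors with applications to meta-learning. arXiv:2107.01509, 2021.

\bibitem[Srinivas et~al.(2010)]{srinivas2010}
N.~Srinivas, A.~Krause, S.~Kakade, and M.~Seeger.
Gaussian process optimization in the bandit setting: No regret and experimental design. In \emph{ICML}, 2010.

\bibitem[Yu et~al.(2026)]{yu2026}
Z.~Yu, S.~Roy, B.~Cao, X.~Yan, A.~Liu, and J.~Wang.
Harnessing large language models to compile task-relevant context into Bayesian optimisation. arXiv:2609.36788, 2026.

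\end{thebibliography}

\appendix
\numberwithin{equation}{section}

\section{Theory: proofs and technical details}

This appendix gives the whole proof of the regret theorem in its first subsection. It then treats compact design spaces and the sharpness example.

\subsection{Regret of miscalibrated GP--UCB}
\label{app:main}

We keep the definitions of Section~\ref{sec:setting}. Fix one compiled GP prior, possibly random, with covariance $k_0$ on design--state pairs $(x,z)$. The belief $\Pi_t$ is the posterior of this GP at the current state $z_t$, given observations at $s_i=(x_i,z_i)$ with noise variances $\nu_i$, for $i<t$. If $k_{t-1}$ denotes the posterior covariance, then $v_t(x)=k_{t-1}((x,z_t),(x,z_t))$. With $K=[k_0(s_i,s_j)]_{i,j\le T}$ and $V=\operatorname{diag}(\nu_1,\ldots,\nu_T)$, the realised information gain is
\[
\mathcal I_T:=\frac12\log\frac{\det(K+V)}{\det V}.
\]

\begin{theorem}[Regret of miscalibrated GP--UCB: rigorous version]
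\label{thm:main}
Let $\beta_t$ be non-decreasing and let $\sum_{t\le T}\delta_t\le\delta$. Assume that, almost surely, for all $t\le T$ and all $s$,
\[
r_t\le\Delta_{\max},\qquad k_0(s,s)\le k_{\max},\qquad 0<\nu_t\le\nu_{\max},\qquad
\mathcal I_T\le\gam,\qquad\Pi_t(\mathcal E_t^c)\le\delta_t .
\]
Put $\Cv:=2k_{\max}/\log(1+k_{\max}/\nu_{\max})$. Then
\begin{equation}
\label{eq:main}
\frac{\E R_T}{T}\le2\sqrt{\frac{\Cv\beta_T\gam}{T}}+\frac1T\sum_{t=1}^T\E\xi_t
+\Delta_{\max}\left(\frac\delta T+\sqrt{\frac{\bar\kappa_T}{2}}\right).
\end{equation}
The final bracket may also be replaced by $\bar\kappa_T+2\delta/T$ or, if $T\ge2$, by $(\bar\kappa_T+\delta)/\log T$.
\end{theorem}

Inequality~\eqref{eq:main} is exactly the bound in Theorem~A.7 of \citet{yu2026}, who write $\kappa^2$ for $k_{\max}$. We begin with the classical part, following \citet{srinivas2010}. It involves no probability.

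\begin{lemma}[Pathwise regret]
\label{lem:path}
Under these hypotheses, $R_T\le2\sqrt{\Cv T\beta_T\gam}+\sum_t\xi_t+\Delta_{\max}\sum_tb_t$.
\end{lemma}

\begin{proof}
If $b_t=0$, then every $x\in\X$ satisfies
\begin{equation}
\label{eq:optimism}
F_t(x)\le\mu_t(x)+w_t(x)\le\mu_t(x_t)+w_t(x_t)+\xi_t\le F_t(x_t)+2w_t(x_t)+\xi_t .
\end{equation}
Hence $r_t\le2w_t(x_t)+\xi_t+\Delta_{\max}b_t$ in every round. Abbreviate $v_t=v_t(x_t)$. The GP update
\[
k_t(s,s')=k_{t-1}(s,s')-\frac{k_{t-1}(s,s_t)\,k_{t-1}(s_t,s')}{\nu_t+v_t}
\]
never increases a variance, so $0\le v_t\le k_{\max}$. This update is also the $t$-th step of Gaussian elimination on $K+V$, with pivot $\nu_t+v_t$. Thus $\det(K+V)=\prod_t(\nu_t+v_t)$, and
\[
2\gam\ge\sum_t\log\left(1+\frac{v_t}{\nu_t}\right)\ge\sum_t\log\left(1+\frac{v_t}{\nu_{\max}}\right)\ge\frac2{\Cv}\sum_tv_t ,
\]
because the concave function $\log(1+v/\nu_{\max})$ lies above its chord on $[0,k_{\max}]$. By Cauchy--Schwarz, $\sum_tw_t(x_t)\le\sqrt{T\beta_T\sum_tv_t}\le\sqrt{\Cv T\beta_T\gam}$.
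\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:path}, it suffices to bound $p=T^{-1}\sum_t\E b_t$ by each of the three stated quantities. We may assume $\bar\kappa_T<\infty$. Then $L_t:=(dP_t/d\Pi_t)(F_t)$ exists, is almost surely positive, and satisfies $\E\log L_t=\kappa_t$.\footnote{On standard Borel spaces the density can be chosen jointly measurable in $(C_t,A_t,f)$. The negative part of $\log L_t$ is at most $1/L_t$, whose expectation is at most $1$, so $\log L_t$ is integrable.} Fix $\lambda>0$. Since $F_t$ has law $P_t$ given $(C_t,A_t)$,
\begin{equation}
\label{eq:measure}
\E\frac{e^{\lambda b_t}}{L_t}
=\E\int_{\{dP_t/d\Pi_t>0\}}e^{\lambda\mathbf 1\{f\notin\mathcal E_t\}}\,\Pi_t(df)
\le1+(e^\lambda-1)\delta_t .
\end{equation}
The average of the right-hand side over $t$ is at most $M:=1+(e^\lambda-1)\delta/T$. Now apply $\log u\le u-1$ to $u=e^{\lambda b_t}/(ML_t)$:
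\[
\lambda b_t\le\log L_t+\log M+\left(\frac{e^{\lambda b_t}}{ML_t}-1\right).
\]
Take expectations and average over $t$. By \eqref{eq:measure}, the bracket contributes at most zero, so
\begin{equation}
\label{eq:master}
\lambda p\le\bar\kappa_T+\varphi(\lambda),\qquad
\varphi(\lambda):=\log\bigl(1+(e^\lambda-1)\delta/T\bigr).
\end{equation}
We have $\varphi(0)=0$, $\varphi'(0)=\delta/T$, and $\varphi''=\varphi'(1-\varphi')\le1/4$. Hence $\varphi(\lambda)\le\lambda\delta/T+\lambda^2/8$, and
\[
p\le\frac\delta T+\inf_{\lambda>0}\left(\frac{\bar\kappa_T}{\lambda}+\frac\lambda8\right)
=\frac\delta T+\sqrt{\frac{\bar\kappa_T}{2}} .
\]
This proves \eqref{eq:main}. For the other two bounds, take $\lambda=1$ and $\lambda=\log T$ in \eqref{eq:master} and use $\varphi(\lambda)\le(e^\lambda-1)\delta/T$.
\end{proof}

\subsection{Compact design spaces}
\label{app:compact}

\citet{yu2026} also state their bound for compact $\X$, with an added discretisation error. The proof above covers this case. Take the beliefs to be laws on continuous functions, and let $\X_t$ be a finite cover of radius $\rho_t$. Include any independent random seed of the acquisition optimiser in $A_t$, so that $x_t$ is determined by $(C_t,A_t)$. In the definition of $\mathcal E_t$, impose the band only on $S_t:=\X_t\cup\{x_t\}$. The schedule $\beta_t=2\log(\pi^2t^2|\X_t|/(3\delta))$ is then admissible, since the Gaussian tail bound and a union bound give
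\[
\Pi_t(\mathcal E_t^c)\le(|\X_t|+1)e^{-\beta_t/2}\le\frac{6\delta}{\pi^2t^2}.
\]

When $b_t=0$, inequality~\eqref{eq:optimism} holds for all $x\in S_t$. Consequently,
\[
r_t\le2w_t(x_t)+\xi_t+\Delta_{\max}b_t+d_t,\qquad
d_t:=\max_{\X}F_t-\max_{S_t}F_t\in[0,\Delta_{\max}].
\]
No other step uses finiteness of $\X$. All three bounds therefore hold with the additional term $T^{-1}\sum_t\E d_t$.

If $F_t$ is H\"older of order $a$ with constant $H$, outside an event of true probability $\eta$, then $\E d_t\le H\rho_t^a+\Delta_{\max}\eta$. The choice $\rho_t=O(t^{-2/a})$ makes the first term summable. If H\"older regularity is instead known with high probability under $\Pi_t$, add it to the definition of $\mathcal E_t$ and add its failure probability to $\delta_t$. Then $d_t$ may be replaced by $H\rho_t^a$.

\subsection{Sharpness of the logarithmic scale}
\label{app:sharp}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
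Take a stationary objective $F$ on $\X=\{0,1\}$ with independent standard Gaussian noise, and let the context be the observation history. Under both priors, $F(0)=0$. The compiled prior for $F(1)$ is $G:=\mathcal N(-m,1)$ with $m:=\sqrt{\beta_T}+1$. The true prior for $F(1)$ is
\[
P:=(1-\theta)\,G(\,\cdot\mid(-\infty,0])+\theta\,G(\,\cdot\mid[1,2]),\qquad
\theta:=\frac{k}{3\log T}.
\]
As long as design $1$ has not been evaluated, its UCB is $-m+\sqrt{\beta_t}<0$, while the UCB of design $0$ is zero. Exact GP--UCB therefore always selects $0$. Its observations are pure noise, so neither belief changes and $\mathcal I_T=0$. The regret $r_t=\max\{F(1),0\}$ lies in $[0,2]$ and has expectation at least $\theta$. The coverage hypothesis holds because $\Pi_t(\mathcal E_t^c)\le e^{-\beta_t/2}$ and $\sum_te^{-\beta_t/2}\le\delta$.

It remains to bound the divergence. Let $\Phi$ be the standard normal distribution function. Since $G([1,2])\ge(2\pi)^{-1/2}e^{-(m+2)^2/2}$,
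\[
\bar\kappa_T=\KL(P\,\|\,G)
=(1-\theta)\log\frac{1-\theta}{\Phi(m)}+\theta\log\frac{\theta}{G([1,2])}
\le-\log\Phi(m)+\frac\theta2\bigl((m+2)^2+\log2\pi\bigr).
\]
As $T\to\infty$, we have $\Phi(m)\to1$ and $(m+2)^2=(4+o(1))\log T$. The right-hand side is thus $o(1)+(2/3+o(1))k$, with both $o(1)$ terms independent of $k$. Since $k\ge1$, it is at most $k$ for all sufficiently large $T$.
\end{proof}

\end{document}
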